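\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,a4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\dist}[1]{\langle #1\rangle}
\newcommand{\rnd}[1]{\lfloor #1\rceil}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An asymptotically optimal real polynomial algorithm\\ for the exponential of a skew-Hermitian matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the computation of $e^{iH}=\cos H+i\sin H$, for Hermitian $H$ with $\|H\|_2\le\theta$, by inverse-free schemes with real coefficients. Arithmetic is exact and only matrix products are counted. In this setting scaling and squaring takes about $2\log_2\theta$ products. We show that, for a fixed tolerance or one that decays like a power of $\theta$, the optimal number is $(1+o(1))\log_2\theta$. The new algorithm runs the double angle recursion for the cosine only, and recovers the sign of the sine from one short additional recursion. We also prove that every such scheme needs $\log_2\theta+\frac12\log_2\log_2\theta-O(1)$ products, so that the classical degree bound cannot be attained up to an additive constant. The saving is asymptotic, and round-off errors are not analysed.
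\end{abstract}

\section{Introduction}

The cost of computing the exponential of a dense matrix is usually measured by the number of matrix products, and much effort has gone into lowering this number. The standard method is scaling and squaring \cite{higham05,moler03}: one approximates $e^{A/2^s}$ and squares the result $s$ times. Bader, Blanes and Casas \cite{bader17} showed that Taylor polynomials can be evaluated, with real coefficients, more cheaply than by the Paterson--Stockmeyer rule \cite{paterson73}. This makes inverse-free methods competitive with Pad\'e approximants; see \cite{blanes24} for later developments. These improvements concern the initial approximation. When the norm is large, nearly all the work lies in the $s$ squarings.

A case of particular interest, arising in quantum dynamics and in Lie group integrators, is $A=iH$ with $H$ Hermitian. Here it is natural to compute the Hermitian matrices $\cos H$ and $\sin H$, which are real if $H$ is real. A squaring then takes the form
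\begin{equation}\label{double}
 \cos 2X=2\cos^2X-I,\qquad \sin 2X=2\sin X\cos X,
\end{equation}
and requires two products. Algorithms for this pair are given in \cite{almohy15,bader22,seydaoglu21}; their cost grows like $2\log_2\|H\|$. Other multiple angle formulas do slightly better. For instance, three products triple the angle, which gives $1.89\log_2\|H\|$. The cotangent can be doubled with a single inversion, but the matrices to be inverted may be singular, and we do not allow inversions here.

The same pattern appears for the geometric sum $I+A+\cdots+A^{n-1}$ \cite{westreich89}. It was conjectured that about $2\log_2n$ products are necessary, and a counterexample is discussed in \cite{bader17}. The best published constants known to us are $1.58$ for the exact sum and $1.54$ with an approximate kernel \cite{sao26}. In both problems the constant has been reduced by repeating a better formula of fixed size. The obvious limit is the constant $1$, since a product at most doubles the degree.

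Our purpose is to show that this limit is reached for $e^{iH}$. A \emph{real scheme} with $k$ products is a sequence of polynomials
\begin{equation}\label{scheme}
 u_j=a_jb_j,\qquad a_j,b_j\in\operatorname{span}_{\mathbb R}\{1,z,u_1,\dots,u_{j-1}\},\qquad j=1,\dots,k.
\end{equation}
It computes every real linear combination of $1,z,u_1,\dots,u_k$. Let $N(\theta,\varepsilon)$ be the least number of products in a real scheme that computes polynomials $P$ and $S$ with
\begin{equation}\label{goal}
 |P(z)+iS(z)-e^{iz}|\le\varepsilon,\qquad -\theta\le z\le\theta .
\end{equation}
By the spectral theorem, \eqref{goal} says that $\|P(H)+iS(H)-e^{iH}\|_2\le\varepsilon$ for all Hermitian $H$, of any dimension, with $\|H\|_2\le\theta$.

\begin{theorem}\label{th.upper}
There is an absolute constant $C$ such that, for $\theta\ge2$ and $0<\varepsilon\le1/2$,
\[
 N(\theta,\varepsilon)\le\log_2\theta+C\,L^{5/6}\log L,\qquad L=\log_2(\theta/\varepsilon).
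\]
\end{theorem}

\begin{theorem}\label{th.lower}
If a real scheme with $k\ge1$ products satisfies \eqref{goal} with $\varepsilon<1$, then $\theta\le\pi+2^k\sqrt{8\pi/k}$. Hence, as $\theta\to\infty$,
\[
 N(\theta,\varepsilon)\ge\log_2\theta+\tfrac12\log_2\log_2\theta-O(1).
\]
\end{theorem}

Thus $N(\theta,\varepsilon)\sim\log_2\theta$ whenever $\theta^{-O(1)}\le\varepsilon\le1/2$; see Table~\ref{tab}. For real symmetric $H$ this halves the number of real products required by \eqref{double}. For complex $H$, every product in \eqref{scheme} has a Hermitian result, of which only one triangle has to be formed. With classical multiplication the leading cost is then half that of squaring a general unitary matrix $\log_2\theta$ times.

\begin{table}\centering
\caption{\label{tab}Products in a real scheme for $e^{iH}$, for fixed $\varepsilon$ and $\theta\to\infty$.}
\begin{tabular}{ll}
\toprule
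Double angle formulas & $(2+o(1))\log_2\theta$\\
Triple angle formulas & $(1.89\ldots+o(1))\log_2\theta$\\
New algorithm & $(1+o(1))\log_2\theta$\\
\midrule
Degree bound & $\log_2\theta-O(1)$\\
New lower bound & $\log_2\theta+\frac12\log_2\log_2\theta-O(1)$\\
\bottomrule
\end{tabular}
\end{table}

The idea of the algorithm is the following. The cosine has its own recursion, with one product per step, and it determines the sine up to sign. This sign is the product of the signs of all the previous cosines. We cut the recursion into blocks. To each block we attach a real number that is close to $+1/4$ or $-1/4$ modulo one, according to the contribution of the block. Adding these numbers is free. A single reduction modulo one, which costs about as much as treating one block by \eqref{double}, then gives the product of all the contributions.

Sharing one expensive operation among many instances is familiar from mass production in Boolean circuits \cite{uhlig74} and from batch verification of modular powers \cite{bellare98}. The proof of Theorem~\ref{th.lower} adapts an argument of Petrovskii and Oleinik \cite{petrovskii49}, developed for polynomial vector fields by Arnold \cite{arnold78} and Khovanskii \cite{khovanskii79}. We are not aware of an earlier use of either idea for matrix functions.

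\section{The recursion for the cosine and its by-products}

In this section and the next we assume that $L$ exceeds a suitable absolute constant. For bounded $L$, Theorem~\ref{th.upper} follows by taking Taylor polynomials. All implied constants are absolute. We fix
\[
 p=\lceil L^{1/6}\rceil,\qquad g=\Big\lceil \frac{\max\{\log_2\theta,\sqrt L\}}{p^2}\Big\rceil,\qquad m=p^2g,\qquad \ell=\lceil\sqrt L\rceil,
\]
so that $\log_2\theta\le m\le\log_2\theta+O(\sqrt L)$ and $L^{1/6}/2\le g=O(L^{2/3})$. We also put
\[
 \delta=2^{-L\log_2L},\qquad \lambda=\sqrt L\,\log L .
\]

\paragraph{Elementary functions}
We begin with some standard approximations. The iteration in the proof is that of Newton--Schulz \cite{higham08}.

\begin{lemma}\label{lem.basic}
Let $1\le h=O(L)$. Real schemes approximate, with error at most $\delta$,
\begin{enumerate}
\item[(i)] $t^{-1/2}$ on $[2^{-h},2^h]$, with $O(h+\log L)$ products;
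\item[(ii)] $\cos2\pi t$ and $\sin2\pi t$ on $[-2^h,2^h]$, with $O(h+\lambda)$ products;
\item[(iii)] $\arcsin t$ on $[-3/4,3/4]$, with $O(\lambda)$ products.
\end{enumerate}
Moreover, for $0<\eta\le\delta$, a real scheme with $O(h+\log\log(1/\eta))$ products computes a polynomial $\chi$ that satisfies, on $[-2^h,2^h]$,
\[
 0\le\chi\le1,\qquad \chi(t)\ge1-\eta\ \text{ if } t\le0,\qquad \chi(t)\le\eta\ \text{ if } t\ge1 .
\]
\end{lemma}

\begin{proof}
The odd polynomial $f(w)=w(3-w^2)/2$ maps $[0,1]$ increasingly onto itself. It satisfies $f(w)\ge11w/8$ on $[0,1/2]$ and $1-f(w)\le\frac32(1-w)^2$ on $[0,1]$. Therefore $n=O(h+\log\log(1/\eta))$ iterations map $[2^{-h-2},1]$ into $[1-\eta,1]$, and we can take
\[
 \chi(t)=\tfrac12+\tfrac12f^{\circ n}\big(2^{-h-1}(\tfrac12-t)\big).
\]
For (i), iterate $w\mapsto w(3-tw^2)/2$ from $w=2^{-h/2}$; the quantity $w\sqrt t$ evolves by $f$. For (ii), take the Taylor polynomial of $\exp(2\pi it/2^{h+3})$ of degree $O(L\log L)$ and square it $h+3$ times, with two real products each time. For (iii), truncate the Taylor series at degree $O(L\log L)$. By \cite{paterson73}, a real polynomial of this degree takes $O(\sqrt{L\log L})$ products.
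\end{proof}

We call $\chi$ a \emph{cutoff}. Unless stated otherwise $\eta=\delta$. In that case its Lipschitz constant is $2^{O(L)}$, because $|f'|\le3/2$ on $[-1,1]$.

\paragraph{Approximation errors}
A quantity is \emph{negligible} if its modulus is at most $2^{O(L)}\delta$, and $a\approx b$ means that $a-b$ is negligible. In particular, negligible quantities are much smaller than $\varepsilon$. We say that a function is \emph{computed on a set} if the scheme produces a polynomial that differs from it negligibly on that set.

The following operations will be applied to inexact data:
\begin{itemize}
\item those of Lemma~\ref{lem.basic}, with $\eta=\delta$ and with $h$ large enough to leave a margin around the exact argument;
\item products of two numbers of size $2^{O(L)}$, or of at most $p$ numbers of modulus at most one;
\item linear combinations whose coefficients have total modulus $2^{O(L)}$;
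\item Lagrange basis polynomials for the nodes $0,1,\dots,n$, with $n=O(p^2)$, evaluated at a node.
\end{itemize}
Each has Lipschitz constant $2^{O(L)}$ near the exact data. They will be nested only to a depth bounded by an absolute constant. Negligible errors therefore stay negligible, and we may reason with exact values.

\paragraph{The main recursion}
Let $y_0(z)$ be a Taylor polynomial of $-2\sin(z/2^{m+1})$ with error at most $\delta$ on $[-\theta,\theta]$. Define $x=x(z)\in[0,1/2]$ by $y_0=2\cos2\pi x$. Then $2\pi x\approx\pi/2+z/2^{m+1}$, so that
\begin{equation}\label{target}
 \tfrac16\le x\le\tfrac13,\qquad \exp(2\pi i\,2^{m+1}x)\approx e^{iz}.
\end{equation}
We form
\begin{equation}\label{chain}
 y_{j+1}=y_j^2-2,\qquad 0\le j<m+\ell .
\end{equation}
This takes $m+O(\lambda)$ products, including those for $y_0$, and gives $y_j=2\cos(2\pi2^jx)$ exactly. We set $P=y_{m+1}/2$. It remains to compute $\sin(2\pi2^{m+1}x)$ with $O(L^{5/6}\log L)$ further products. From now on the products in \eqref{chain} are not counted.

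Let $\dist v$ be the distance from $v$ to $\mathbb Z$. If $2v\notin\mathbb Z$, let $\rnd v$ be the nearest integer and $\sigma(v)=\sign\sin2\pi v$, so that $v=\rnd v+\sigma(v)\dist v$. We write
\[
 \phi_j=\dist{2^jx},\qquad \sigma_j=\sigma(2^jx),\qquad s_j=|\sin(2\pi2^jx)|=\sin\pi\phi_{j+1}.
\]
Note that $\sigma_0=1$, that $\phi_{j+1}\le2\phi_j$, and that $s_j^2=(2-y_{j+1})/4$. Whenever $j\le j'$ and $s_{j'}\ne0$,
\begin{equation}\label{congr}
 2^{j'-j}\phi_j\equiv\sigma_j\sigma_{j'}\,\phi_{j'}\pmod 1 .
\end{equation}

\paragraph{Proximity to a rational number}
The recursion already contains a very sensitive test of whether $\phi_j$ is close to a given rational number $\alpha=a/q$. For $j+n\le m+\ell$ let
\[
 D(j,n,\alpha)=\sum_{i=0}^{n-1}\big(y_{j+i}-2\cos(2\pi2^i\alpha)\big)^2\in[0,16n].
\]
Since $y_i^2=y_{i+1}+2$, this is a linear combination of $1,y_j,\dots,y_{j+n}$ and requires no product.

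\begin{lemma}\label{lem.prox}
(a) $D(j,n,\alpha)\le53\cdot4^n(\phi_j-\alpha)^2$.

(b) If $D(j,n,\alpha)\le q^{-4}$, then $\dist{q\phi_j}=2^{-n}\dist{q\phi_{j+n}}\le2^{-n-1}$.
\end{lemma}

\begin{proof}
The $i$th term is at most $(4\pi2^i)^2(\phi_j-\alpha)^2$, which gives (a). For $\psi,\psi'\in[0,1/2]$ we have
\[
 |2\cos2\pi\psi-2\cos2\pi\psi'|=4\sin\pi(\psi+\psi')\,|\sin\pi(\psi-\psi')|\ge16(\psi-\psi')^2 .
\]
Under the hypothesis of (b) it follows that $|\phi_{j+i}-\dist{2^i\alpha}|\le1/(4q)$ for $i<n$. Hence $\dist{q\phi_{j+i}}\le1/4$, and so $\dist{q\phi_{j+i+1}}=\dist{2q\phi_{j+i}}=2\dist{q\phi_{j+i}}$.
\end{proof}

For $\alpha=0$ the lemma gives
\begin{equation}\label{zero}
 \phi_j\le2^{-n-4}\ \Rightarrow\ D(j,n,0)<\tfrac12,\qquad\quad D(j,n,0)\le1\ \Rightarrow\ \phi_{j+n}=2^n\phi_j .
\end{equation}

\paragraph{The modulus of the sine}
Applying Lemma~\ref{lem.basic}(i) directly to $s_j^2$ could take a number of products of order $m$, since $s_j$ can be as small as $2^{-m}$. We avoid this by reading the order of magnitude of $s_j$ from the later terms of \eqref{chain}.

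\begin{lemma}\label{lem.mod}
Let $0\le j\le m$. On the set where $\phi_{j+1}\ge2^{j-m-5}$, the functions $1/s_j$, $s_j$ and $\phi_j$ can be computed with $O(\lambda)$ products.
\end{lemma}

\begin{proof}
Define polynomials $M_i$ by $M_i=1$ for $i>m$ and
\[
 M_i=1+2^\ell\,\chi\big(2D(i,\ell,0)-1\big)\,M_{i+\ell},\qquad i\le m .
\]
Each $M_i$ is obtained exactly, with $O(\sqrt L)$ cutoffs and hence $O(\lambda)$ products. It satisfies $1\le M_i\le2^{O(L)}$. We claim that
\begin{equation}\label{ampl}
 2^{-\ell-5}\le M_{j+1}\phi_{j+1}\le2^\ell .
\end{equation}
If $i>m$ or $D(i,\ell,0)\ge1$, then $M_i\le2$ and $M_i\phi_i\le1$. Otherwise \eqref{zero} gives $M_i\phi_i\le\frac12+M_{i+\ell}\phi_{i+\ell}$. Thus $M_i\phi_i=O(\sqrt L)$, which proves the upper bound.

For the lower bound, start at $i=j+1$, where $\phi_i\ge2^{i-m-6}$. Suppose that $\phi_i\le2^{-\ell-4}$. Then $i\le m$, and \eqref{zero} gives
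\[
 \phi_{i+\ell}=2^\ell\phi_i\ge2^{i+\ell-m-6},\qquad M_i\phi_i\ge(1-\delta)M_{i+\ell}\phi_{i+\ell}.
\]
After $O(\sqrt L)$ such steps we reach an index with $\phi_i>2^{-\ell-4}$. Since $M_i\ge1$, this proves \eqref{ampl}.

As $2\phi_{j+1}\le s_j\le\pi\phi_{j+1}$, Lemma~\ref{lem.basic}(i) with $h=O(\ell)$ now yields
\[
 1/s_j=M_{j+1}\,(M_{j+1}^2s_j^2)^{-1/2}.
\]
Multiplication by $s_j^2$ gives $s_j$. Finally, $\phi_j$ is obtained by taking $v=2^jx$ in the identity
\begin{equation}\label{angle}
 \dist v=\frac14-\frac1\pi\arcsin\frac{\cos2\pi v}{\sqrt{2+2|\sin2\pi v|}},
\end{equation}
in which the argument of the arcsine has modulus at most $1/\sqrt2$.
\end{proof}

\paragraph{Rounding}
Suppose that we have computed a number $v$ with $|v|\le2^h$, $h=O(L)$, and also $\rho=1/|\sin2\pi v|\le2^{O(L)}$. Then $O(h+\lambda)$ products give in turn $\sigma(v)=\rho\sin2\pi v$, the modulus $|\sin2\pi v|$, the distance $\dist v$ by \eqref{angle}, and $\rnd v=v-\sigma(v)\dist v$. We call this \emph{rounding} $v$. If $v\equiv\pm2^jx\pmod1$, the number $\rho=1/s_j$ is supplied by Lemma~\ref{lem.mod}.

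\paragraph{Switching off}
Outside the set for which it is designed, a computed polynomial may be very large. In all our linear combinations, however, the coefficients have total modulus at most $2^{L^2}$, and $|y_j|\le2$. If $B\ge2^{L^2}$ bounds all previous products, the next one is therefore bounded by $B^4$. Hence a polynomial $G$ obtained from the $y_j$ with $s$ products satisfies $|G|\le2^{L^24^{s+1}}$ on all of $[-\theta,\theta]$.

A cutoff with $\eta=\delta\,2^{-L^24^{s+1}}$ takes $O(h+s+\log L)$ products, and $\eta G$ is negligible. We say that such a cutoff is \emph{strong enough} for $G$. These cutoffs will be applied only to linear combinations of $1$ and the $y_j$, which are known exactly.

\section{A new algorithm to compute the sine}

We divide the levels $0,\dots,m$ into $p$ blocks with end points $j_l=lpg$, $0\le l\le p$, and define
\[
 X_l=\{x:\ \phi_{j_l+1}\ge2^{j_l-m-5}\}.
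\]
Since $\phi_{j+1}\le2\phi_j$, these sets decrease with $l$, and Lemma~\ref{lem.mod} applies on $X_l$ to every $j\le j_l$. The contribution of block $l$ to the sign $\sigma_m$ is $\tau_l=\sigma_{j_{l-1}}\sigma_{j_l}$. Computing $\tau_l$ from \eqref{congr} would take a number of products proportional to the length $pg$ of the block. It is much cheaper to encode it in the fractional part of a large number.

\begin{proposition}\label{prop.block}
Let $1\le l\le p$. With $O(L^{2/3}\log L)$ products one can compute on $X_l$ a real number $Z_l=Z_l(x)$ such that
\[
 |Z_l|\le2^{pg},\qquad Z_l\equiv\tau_l\gamma_l\pmod1,\qquad \Big|\gamma_l-\frac14\Big|\le\frac1{8p}.
\]
\end{proposition}

We would like to multiply \eqref{congr} by an integer that moves $\phi_{j'}$ close to $1/4$ modulo one. This may be impossible when $\phi_{j'}$ is very near a rational number of small denominator. In that case, however, the following signs are easy to predict. The proof exploits this alternative at the $p$ \emph{checkpoints} $j=j_{l-1},\,j_{l-1}+g,\dots,j_l-g$, in three steps.

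Let $Q$ be the power of two with $16p\le Q<32p$. Define $h$ and $g_0$ by $2^h=Q^2$ and $2^{g_0}=32Q^3$. For large $L$ we have $h<g_0<g$.

\paragraph{Step 1: rational approximations}
By Dirichlet's theorem, for each integer $n\in[0,Q^2/2]$ we can fix in advance integers $0\le a\le q$, $1\le q\le Q$, with $|qn/Q^2-a|\le1/Q$.

At a checkpoint $j$ we compute $n=\rnd{2^h\phi_j}$ by rounding, using $1/s_{j+h}$. The powers of $n$ up to $Q^2/2$ give all the Lagrange basis polynomials at $n$, that is, the indicators of its possible values. Every tabulated function of $n$ is a linear combination of these. Let $(a_j,q_j)$ be the pair attached to $n$. Then
\begin{equation}\label{dirichlet}
 |q_j\phi_j-a_j|\le2/Q .
\end{equation}
With $O(\lambda+Q^2)=O(\lambda)$ products we obtain $q_j$ and
\[
 v_j=2^g\phi_j-\lfloor2^ga_j/q_j\rfloor,\qquad E_j=4Q^4\,D(j,g-g_0,a_j/q_j).
\]
For $E_j$, we multiply each of the possible sums $D$ by its indicator and add. We have $|v_j|\le2^g$, and by \eqref{congr}
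\begin{equation}\label{vj}
 \sigma(v_j)=\sigma_j\sigma_{j+g},\qquad \dist{v_j}=\phi_{j+g},\qquad 0\le v_j-2^g(\phi_j-a_j/q_j)<1 .
\end{equation}

\paragraph{Step 2: flat checkpoints}
Call $j$ \emph{flat} if $|\rnd{v_j}|\le Q$. We cannot afford to round every $v_j$, but flatness can be decided with $O(\lambda)$ products.

If $j$ is flat, then $|\phi_j-a_j/q_j|\le2Q\,2^{-g}$, and Lemma~\ref{lem.prox}(a) gives $E_j\le848/1024<1$. Conversely, suppose that $E_j\le4$. Then Lemma~\ref{lem.prox}(b) and \eqref{dirichlet} give $|q_j\phi_j-a_j|=\dist{q_j\phi_j}\le2^{g_0-g-1}$, whence $|v_j|\le2^{g_0}$.

Put $\chi_i=\chi(E_j-i)$ for $i=1,2,3$, and compute
\[
 w=\chi_3v_j,\qquad w'=\chi_2\Big(w-\frac{\phi_{j+g}}{s_{j+g}}\sin2\pi w\Big),\qquad \beta_j=\chi_1\,\chi(w'^2-Q^2).
\]
We always have $|w|\le2^{g_0}$, because $\chi_3\approx0$ when $E_j\ge4$. If $E_j\le3$, then $w\approx v_j$, and so $w'\approx\chi_2\rnd{v_j}$ by \eqref{vj}. If $E_j\ge3$, then $w'\approx0$. The arguments of the sine and of all the cutoffs are thus bounded by a power of $L$, which gives the stated cost.

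We claim that $\beta_j\approx1$ if $j$ is flat and $\beta_j\approx0$ otherwise. If $E_j\ge2$, then $j$ is not flat and $\chi_1\approx0$. If $E_j\le2$, then $w'\approx\rnd{v_j}$, so the second factor of $\beta_j$ is the indicator of flatness up to a negligible error. When this indicator is $1$ we have $E_j<1$ and $\chi_1\approx1$. This proves the claim.

At a flat checkpoint we have also found the sign, since $\beta_j\sin(2\pi w)/s_{j+g}\approx\sigma_j\sigma_{j+g}$. At the other checkpoints this expression is negligible.

\paragraph{Step 3: the pivot}
The \emph{pivot} is the last checkpoint of the block that is not flat. The indicator that $j$ is the pivot is $(1-\beta_j)\prod_{i>j}\beta_i$, where $i$ runs over the checkpoints of the block. With $O(p)$ products we form these indicators and use them to select $v_j$, $1/s_{j+g}$, $q_j$ and $2^{j-j_{l-1}}$ at the pivot.

Suppose first that there is a pivot $j$, and write $a=a_j$, $q=q_j$. We round $v_j$ with $O(g+\lambda)$ products. This gives $n=\rnd{v_j}$, with $|n|>Q$, and the sign $\sigma_j\sigma_{j+g}$. All later checkpoints are flat, so Step 2 and $O(p)$ more products give $\kappa=\sigma_j\sigma_{j_l}$. Next we compute
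\[
 \omega=\frac{2^g+1}{4qn},\qquad c=\rnd\omega .
\]
The numerator of $\omega$ is odd, so $|\sin2\pi\omega|\ge1/(q|n|)\ge2^{-2g}$. Both $1/(qn)$ and $1/|\sin2\pi\omega|$ are therefore provided by Lemma~\ref{lem.basic}, and $c$ takes $O(g+\lambda)$ products.

By \eqref{vj}, $q\phi_j-a=q2^{-g}(n+\xi)$ with $|\xi|\le3/2$. Hence $\gamma_l=c\,(q\phi_j-a)$ satisfies
\[
 \gamma_l=\tfrac14(1+2^{-g})(1+\xi/n)+(c-\omega)(q\phi_j-a).
\]
The first term differs from $1/4$ by at most $1/Q$. By \eqref{dirichlet}, the second has modulus at most $1/Q$. Thus $|\gamma_l-1/4|\le2/Q\le1/(8p)$. We set
\[
 Z_l=\kappa\,c\,q\,2^{j-j_{l-1}}\phi_{j_{l-1}} .
\]
Since $|cq|\le2^g$, we have $|Z_l|\le2^{pg}$. Since $\kappa cq$ and $ca$ are integers, \eqref{congr} gives
\[
 Z_l\equiv\kappa\,\sigma_{j_{l-1}}\sigma_j\,cq\,\phi_j\equiv\tau_l\gamma_l\pmod1 .
\]

If all checkpoints are flat, then $\tau_l$ is the product of the signs from Step 2, and we take $Z_l=\tau_l/4$. The two cases are merged by means of the indicator $\prod_j\beta_j$. When it equals $1$, the two roundings above are run on the admissible data $v=Q+5/4$, $\rho=1$, $q=1$, and their result is multiplied by zero.

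The whole block takes $O(p\lambda+g)=O(L^{2/3}\log L)$ products. This proves Proposition~\ref{prop.block}.\qed

\medskip
We now assemble the blocks. There are two overlapping ranges of $\phi_{m+1}$ to consider.

\paragraph{The range $\phi_{m+1}\ge1/32$}
This is the set $X_p$, on which all the $Z_l$ are available. If $\nu$ of the signs $\tau_l$ are negative, then
\[
 Z_1+\cdots+Z_p-\frac p4\equiv-\frac\nu2+\xi\pmod1,\qquad|\xi|\le\frac18 .
\]
Since $(-1)^\nu=\tau_1\cdots\tau_p=\sigma_m$, it follows that
\begin{equation}\label{batch}
 K:=\cos2\pi\Big(Z_1+\cdots+Z_p-\frac p4\Big)=\sigma_m\cos2\pi\xi,\qquad \cos2\pi\xi\ge\frac1{\sqrt2}.
\end{equation}
By Lemma~\ref{lem.basic}, $K$ and then $\sigma_m=K(K^2)^{-1/2}$ take $O(pg+\lambda)$ products. We have thus computed on $X_p$ the function
\[
 \sin(2\pi2^{m+1}x)=y_m\sigma_ms_m .
\]
Call the resulting polynomial $S_1$.

\paragraph{The range $\phi_{m+1}\le1/16$}
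Here $2^{m+1}x=n+\zeta$ with $n\in\mathbb Z$ and $|\zeta|\le1/16$, and it is enough to find $\zeta$. For $0\le l\le p$, let $\Lambda_l=1$ if $2^{m-j_l}$ divides $n$, and $\Lambda_l=0$ otherwise. Put $D_l=D(j_l+1,m-j_l,0)$.

If $\Lambda_l=1$, then $\phi_{j_l+1}=2^{j_l-m}|\zeta|$, and $D_l<1/2$ by \eqref{zero}. If $\Lambda_l=0$, then $\phi_{j_l+1}>2^{j_l-m-1}$. In this case $x\in X_l$, and $D_l>1$ by Lemma~\ref{lem.prox}(b). Therefore $\Lambda_l$ is computed by $\chi(2D_l-1)$. We take these cutoffs strong enough for each of the polynomials that compute $Z_1,\dots,Z_p$ and $\phi_{j_0},\dots,\phi_{j_{p-1}}$. Each cutoff then takes $O(L^{2/3}\log L)$ products.

The sequence $\Lambda_l$ is nondecreasing and $\Lambda_p=1$. Also $\Lambda_0=0$, since $\phi_1\ge1/3$ by \eqref{target}. Let $r$ be the last index with $\Lambda_r=0$. We replace each $Z_l$ by $(1-\Lambda_l)Z_l+\Lambda_l/4$, which switches off the blocks $l>r$. The computation \eqref{batch} then yields $\tau_1\cdots\tau_r=\sigma_{j_r}$.

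The indicators $\Lambda_{l+1}-\Lambda_l$ select $\phi_{j_r}$ and $2^{m-j_{r+1}}$. The number $v=2^{pg+1}\phi_{j_r}$ satisfies
\[
 v\equiv\sigma_{j_r}2^{j_{r+1}+1}x\equiv\sigma_{j_r}2^{j_{r+1}-m}\zeta\pmod1 .
\]
Hence $|\sin2\pi v|\le\sin(\pi/8)$ and
\[
 \zeta=\sigma_{j_r}\,2^{m-j_{r+1}}\,\frac{\arcsin(\sin2\pi v)}{2\pi}.
\]
With $O(pg+\lambda)$ further products we obtain $\zeta$ and $\sin2\pi\zeta=\sin(2\pi2^{m+1}x)$. Call the resulting polynomial $S_2$.

\paragraph{Proof of Theorem~\ref{th.upper}}
Together, $S_1$ and $S_2$ take
\[
 O(pL^{2/3}\log L+pg)=O(L^{5/6}\log L)
\]
products. The quantity $y_{m+1}=2\cos2\pi\phi_{m+1}$ decreases with $\phi_{m+1}$. Let $t$ be the affine function of $y_{m+1}$ that equals $0$ at $\phi_{m+1}=1/32$ and $1$ at $\phi_{m+1}=1/16$. Take a cutoff $\chi$ strong enough for $S_1$ and $S_2$, which takes $O(L^{5/6}\log L)$ products as well, and put
\[
 S=(1-\chi(t))\,S_1+\chi(t)\,S_2 .
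\]
Where the two ranges overlap, both $S_1$ and $S_2$ are accurate. Elsewhere the inaccurate one is switched off. Thus $S\approx\sin(2\pi2^{m+1}x)$ on all of $[-\theta,\theta]$, and \eqref{goal} follows from \eqref{target}. Adding the $m+O(\lambda)$ products of the main recursion gives a total of $\log_2\theta+O(L^{5/6}\log L)$.\qed

\section{Optimality of the product count}

The degree bound counts the zeros of $S$, and so does not distinguish the pair $(\cos,\sin)$ from a single oscillating function. We count instead how often $P+iS$ winds around the origin. Bounds from real algebraic geometry are a classical source of lower bounds in complexity theory \cite{benor83}. The estimate needed here is of the type proved in \cite{khovanskii79}, and we include the argument.

We use the Euler--Jacobi formula \cite[Ch.~5]{griffiths78}. Suppose that $n$ polynomials of degrees $d_1,\dots,d_n$ have exactly $d_1\cdots d_n$ common zeros in $\mathbb C^n$, all simple, and let $J$ be their Jacobian determinant. Then the sum of $G/J$ over these zeros vanishes for every polynomial $G$ of degree less than $\sum(d_i-1)$.

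\begin{proposition}\label{prop.index}
Let $P$ and $S$ be computed by a real scheme with $k\ge1$ products. Suppose that $S(\pm R)\ne0$ and that $PS'\ne0$ at the zeros of $S$ in $(-R,R)$. Then
\[
 \Bigg|\sum_{|z|<R,\ S(z)=0}\sign\big(P(z)S'(z)\big)\Bigg|\le4\binom k{\lfloor k/2\rfloor},
\]
where the sum runs over real zeros.
\end{proposition}

\begin{proof}
We may assume that the sum is not empty. Regard $z,u_1,\dots,u_k$ in \eqref{scheme} as independent variables. The factors $a_j,b_j$ and the outputs become affine forms; we denote the latter by $\hat P$ and $\hat S$. The solutions of
\[
 \hat S=0,\qquad u_j-a_jb_j=0\quad(j=1,\dots,k)
\]
correspond to the zeros of $S$. Since the last $k$ equations are triangular in $u$, the Jacobian determinant at a solution is $S'(z)$.

Let $W=R^2-z^2-\mu\sum u_j^2$. For small $\mu>0$, the real solutions in the compact ellipsoid $W\ge0$ are exactly those with $|z|<R$. They are simple and lie in its interior. The sum in the statement is therefore the sum of $\sign(\hat PJ)$ over the real solutions with $W>0$, and this sum is unchanged by small real perturbations of the equations.

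Among all systems of one linear and $k$ quadratic equations, a generic one has the following properties:
\begin{itemize}
\item it has exactly $2^k$ complex solutions, all simple;
\item $\hat PW$ vanishes at none of them;
\item the $2^k$ square-free monomials in $u_1,\dots,u_k$ are linearly independent on the solution set.
\end{itemize}
Indeed, these conditions define a constructible set of coefficients. They hold in a neighbourhood of the system $z=c_0$, $(u_j-c_j)(u_j-c_j')=0$ with generic constants. We pass to a small real perturbation with these properties.

Let $\mathcal A$ be the real span of the square-free monomials. Evaluation identifies $\mathcal A$ with the space of functions on the solution set that commute with complex conjugation. For $G=\hat P$ and for $G=\hat PW$, consider on $\mathcal A$ the nondegenerate real quadratic form
\[
 B_G(f)=\sum_{\text{solutions}}\frac{Gf^2}{J}.
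\]
A real solution contributes $\sign(GJ)$ to its signature, and a conjugate pair contributes zero. The sum that we want to estimate is thus the mean of the two signatures.

Let $d=\lfloor k/2\rfloor-2$. Since $\deg G+2d<k$, the Euler--Jacobi formula shows that $B_G$ vanishes on the span of the square-free monomials of degree at most $d$. Its signature therefore has modulus at most
\[
 2^k-2\sum_{i\le d}\binom ki=\sum_{d<i<k-d}\binom ki,
\]
and the last sum has at most four terms.
\end{proof}

\paragraph{Proof of Theorem~\ref{th.lower}}
We may assume that $\theta>\pi$. Let $R=(n+\frac12)\pi$, where $n$ is the largest integer for which $R\le\theta$. After adding a small constant to $S$, its zeros are simple and the error in \eqref{goal} is still less than $1$. Then $P+iS$ has a continuous argument $\alpha(z)$ with $|\alpha(z)-z|<\pi/2$. In particular $S(\pm R)\ne0$.

The zeros of $S$ are the points where $\alpha\in\pi\mathbb Z$, and at these points $\sign\alpha'=\sign(PS')$. As $z$ runs from $-R$ to $R$, the net number of such crossings is $2n+1>2(\theta-\pi)/\pi$. By Proposition~\ref{prop.index},
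\[
 \frac{2(\theta-\pi)}\pi<4\binom k{\lfloor k/2\rfloor}\le4\cdot2^k\sqrt{\frac2{\pi k}} .
\]
This is the first assertion. It gives $k\ge\log_2\theta+\frac12\log_2k-O(1)$, and the second assertion follows.\qed

\medskip
Proposition~\ref{prop.index} also applies to exact evaluation. For $n$ a power of two, the Chebyshev polynomial $T_n$ takes exactly $\log_2n$ products. The product $T_nT_n''$ is negative at all $n-1$ zeros of $T_n'$. A real scheme for the pair $(T_n,T_n')$ therefore needs $\log_2n+\frac12\log_2\log_2n-O(1)$ products.

\section{Concluding remarks}

For inverse-free real schemes and Hermitian $H$, the leading term in the cost of $e^{iH}$ is $\log_2\|H\|_2$, provided that the tolerance is at least a fixed negative power of the norm. The second of the two products in a double angle step can thus be avoided almost entirely. On the other hand, the largest norm that can be treated with $k$ products is $O(2^k/\sqrt k)$, so it cannot double with every additional product.

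The construction settles a question of complexity, and we do not propose it as a replacement for the methods of \cite{bader17,bader22} in double precision. Its lower order term is large, and it forms numbers of size $2^{O(L)}$ whose fractional parts matter. It also relies on the spectrum being real, because the cutoffs grow rapidly away from the real axis. For the same reason it gives no bound for general matrices, and being approximate it does not evaluate the geometric sum exactly.

For fixed $\varepsilon\le1/2$, the excess $N(\theta,\varepsilon)-\log_2\theta$ lies between $\frac12\log_2\log_2\theta-O(1)$ and $O((\log\theta)^{5/6}\log\log\theta)$. Its true order remains open. So does the question whether a numerically stable scheme can reach the leading constant $1$.

\end{document}
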